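# Agnostic Compactness Holds Within a Factor of 2 in Every Normed Space, but Can Fail on a Unit Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Asilis, Devic, Dughmi, Sharan and Teng proved that under any norm on $\mathbb R^d$, the transductive error rate of a class is the supremum of the rates of its finite projections. For general metric losses they bounded the realizable gap by a factor of 2, and conjectured that the agnostic gap can be larger. We determine how far these results extend to infinite-dimensional norms.

When labels range over an entire normed space, the worst agnostic gap is exactly 2 at every sample size. This follows from a dimension-free lower bound for every class, which bagging matches within a factor of 2. When labels range over a unit ball, the conjecture holds in the strongest form: we construct an unlearnable class whose finite projections all have error at most $5/\sqrt n$. No metric loss permits a gap of larger order. Finally, a Banach space has exact compactness under all of its equivalent norms if and only if it is reflexive.

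## 1 Introduction

Compactness arguments in $\mathbb R^d$ rest on the Heine–Borel theorem, which fails in infinite dimension. Their conclusions may then survive, survive up to a constant, or be lost. For instance, any finitely many coordinate vectors of the sequence space $c_0$ fit in a ball of radius $1/2$, while all of them together need radius $1$.

We show that all three outcomes occur in transductive learning with a norm as the loss. The agnostic version of this model, for a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, runs as follows.

1. An adversary picks $n$ points of $\mathcal X$ and gives them arbitrary labels.
2. The learner sees all the points, and all the labels but a uniformly random one.
3. The learner predicts the hidden label.

The learner's error is its expected loss minus that of the best hypothesis. In the realizable version, the labels must come from a hypothesis.

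Asilis et al. (2024) compared a class with its *finite projections*, the finite subsets of its restrictions to finite sets. They proved three facts about this comparison.

- The error rates agree, in both versions, if closed bounded subsets of $\mathcal Y$ are compact (their Theorems 3.6 and 3.16).
- For any metric loss, the realizable rates are within a factor of 2 (their Theorem 3.9).
- That factor is attained at $n=1$ (their Theorem 3.8).

They conjectured that the agnostic ratio can exceed 2 and may be unbounded. Labels that are sequences, functions or operators lie outside their exact theorem, so these are natural cases in which to test it.

### 1.1 Contributions

The table gives the worst ratio, at sample size $n$, between the agnostic error of a class and that of its finite projections.

| Label spaces | Worst ratio | Reference |
|---|---|---|
| Finite-dimensional normed spaces | $1$ | Asilis et al. |
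| Dual Banach spaces | $1$ | Theorem 3.8 |
| All normed spaces | exactly $2$ | Theorems 3.2 and 3.3 |
| Unit balls of Banach spaces | $\Theta(\sqrt n)$ | Theorems 3.4 and 3.6 |
| All metric spaces | $\Theta(\sqrt n)$ | Theorems 3.4 and 3.6 |

Theorem 3.2 bounds the error of the finite projections from below by a scalar Rademacher complexity. It also learns the whole class with at most twice that error. Thus no normed space witnesses the conjecture. The theorem also determines the optimal agnostic transductive error of vector-valued regression within a factor of 2, for every class, norm and sample size.

Three constructions mark the limits of these results. First, the constant 2 is attained at every sample size, and sample complexities at a common accuracy can be arbitrarily far apart (Theorem 3.3). Second, restricting the labels to the unit ball can destroy compactness of learnability itself, in both the transductive and PAC models (Theorem 3.4 and Corollary 3.10). Third, exact compactness under "any norm" extends from $\mathbb R^d$ to the reflexive Banach spaces and no others (Theorem 3.9).

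The first two constructions use nonseparable spaces. All proofs are in ZFC.

### 1.2 Related Work

We know of no published resolution of the conjecture. For binary classification, Dughmi, Kalayci and York (2025) express agnostic transductive error through Rademacher complexity. Cesa-Bianchi et al. (1997) have a related identity for sequential prediction with scalar absolute loss. Dewasurendra (2026) treats agnostic multiclass transduction.

For vector labels, Raman, Subedi and Tewari (2024) characterize learnability in finite dimension, one coordinate at a time. Vector contraction inequalities (Maurer, 2016; Foster and Rakhlin, 2019) bound the Rademacher complexity of the loss class. They cannot yield Theorem 3.2, as an example after its proof shows. In convex optimization, Carmon, Livni and Yehudayoff (2024) bound the error of empirical risk minimization by a linear Rademacher complexity plus a dimension-dependent term. Our learner is a form of bagging (Breiman, 1996), which Larsen (2023) proved optimal for realizable binary classification.

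Two of our lower bounds use Kuratowski's (1951) free set theorem. This obstruction entered learning theory through the EMX problem of Ben-David et al. (2019), and Hart (2019) identified the link with Kuratowski. EMX learners must output a member of the class, whereas ours are unrestricted. The norm in Theorem 3.4 is built from the metric space in Theorem 3.8 of Asilis et al.

Section 3.3 uses classical Banach space methods. Its radius condition is a relative of the ball intersection properties of Lindenstrauss (1964), and its renorming is in the spirit of Davis and Johnson (1973).

## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$ and $t^\pm=\max(\pm t,0)$. The tuple $y$ without its $i$th entry is $y_{-i}$. Normed spaces are real and nonzero, and classes are nonempty. Coordinate vectors are written $e_p$ or $e(p)$. Throughout, $\Gamma$ is a set of cardinality $\aleph_\omega$, and $\sigma_1,\dots,\sigma_n$ are independent uniform signs. For $Z=\sum_i a_i\sigma_i$ we use the standard inequality $\mathbb EZ^4\le3(\mathbb EZ^2)^2$.

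**Lemma 2.1** (Kuratowski). *Let $|\Omega|\ge\aleph_{n-1}$, and let $B_1,\dots,B_n$ map $\Omega^{n-1}$ to finite sets. Then some $\gamma\in\Omega^n$ has $\gamma_i\notin B_i(\gamma_{-i})$ for every $i$.*

*Proof.* For $n=1$, use that $\Omega$ is infinite. For $n\ge2$, take $\Omega'\subseteq\Omega$ of size $\aleph_{n-2}$. The union of the values of $B_n$ on $(\Omega')^{n-1}$ has size at most $\aleph_{n-2}$. Fix $\gamma_n\in\Omega$ outside it, and choose the other entries in $\Omega'$ by induction. ∎

### 2.2 Transductive Learning

Let the loss be a metric $d$ on $\mathcal Y$. For $S\in\mathcal X^n$, with repetitions allowed, regard $\mathcal H|_S$ as a subset of $\mathcal Y^n$. A **learner** for $S$ is a tuple $A$ of maps $A_i:\mathcal Y^{n-1}\to\mathcal Y$. For $h,y\in\mathcal Y^n$, put

$$L(A,y)=\frac1n\sum_i d(A_i(y_{-i}),y_i),\qquad L(h,y)=\frac1n\sum_i d(h_i,y_i).$$

**Definition 2.2.** The realizable and agnostic errors of a nonempty $G\subseteq\mathcal Y^n$ are

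$$\xi^{\rm re}(G)=\inf_A\sup_{y\in G}L(A,y),\qquad \xi^{\rm ag}(G)=\inf_A\sup_{y\in\mathcal Y^n}\Big(L(A,y)-\inf_{h\in G}L(h,y)\Big).$$

In either case, the **error rate** and the **finite-projection rate** of $\mathcal H$ are

$$\xi_{\mathcal H}(n)=\sup_{S\in\mathcal X^n}\xi(\mathcal H|_S),\qquad \varphi_{\mathcal H}(n)=\sup_{S\in\mathcal X^n}\ \sup_{\text{finite }G\subseteq\mathcal H|_S}\xi(G).$$

The **sample complexity** $m_{\mathcal H}(\epsilon)$ is the least $m$ with $\xi_{\mathcal H}(n)\le\epsilon$ for all $n\ge m$. Define $m^{\rm fin}_{\mathcal H}$ in the same way from $\varphi_{\mathcal H}$. Learning over $\mathcal Y$ is **exactly compact** if $\xi_{\mathcal H}=\varphi_{\mathcal H}$ for every domain and class.

The definitions give $\varphi_{\mathcal H}\le\xi_{\mathcal H}$ and $\xi^{\rm re}\le\xi^{\rm ag}$. Theorem 3.9 of Asilis et al. states that for every metric loss,

$$\xi^{\rm re}_{\mathcal H}\le2\varphi^{\rm re}_{\mathcal H}.\tag{1}$$

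As in their proofs, our learners know the position of the test point. On convex subsets of normed spaces this makes no difference. Averaging a learner's predictions over all reorderings of the sample removes the dependence on order and does not increase its error rate.

## 3 Compactness Under a Norm

Section 3.1 treats labels in a whole normed space, and Section 3.2 treats labels in a unit ball. Section 3.3 asks when the gap disappears. Section 3.4 carries the unit-ball example to the PAC model.

### 3.1 Labels in a Normed Space

**Definition 3.1.** For a normed space $\mathcal Y$ and $G\subseteq\mathcal Y^n$, the **scalar Rademacher complexity** is

$$\mathcal R(G)=\sup_{f_1,\dots,f_n}\ \frac1n\,\mathbb E\sup_{h\in G}\sum_i\sigma_if_i(h_i),$$

where the $f_i$ are linear functionals of norm at most 1. Put $\mathcal R_{\mathcal H}(n)=\sup_{S\in\mathcal X^n}\mathcal R(\mathcal H|_S)$.

**Theorem 3.2.** *For every normed space $\mathcal Y$, class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and sample size $n$,*

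$$\mathcal R_{\mathcal H}(n)\ \le\ \varphi^{\rm ag}_{\mathcal H}(n)\ \le\ \xi^{\rm ag}_{\mathcal H}(n)\ \le\ 2\,\mathcal R_{\mathcal H}(n).$$

*In particular, $\xi^{\rm ag}_{\mathcal H}\le2\varphi^{\rm ag}_{\mathcal H}$.*

*Proof.* **Lower bound.** There are finitely many sign vectors, so $\mathcal R(\mathcal H|_S)$ is the supremum of $\mathcal R(G)$ over finite $G\subseteq\mathcal H|_S$. It suffices to prove $\xi^{\rm ag}(G)\ge\mathcal R(G)$ for finite $G$.

Let $E$ be a nonzero finite-dimensional subspace containing all entries of $G$. The norm of $E$ is convex, hence differentiable on a dense set. Let $D\subseteq E^*$ be the set of its gradients. A gradient $f$ at $u$ has $\|f\|=1$ and $f(u)=\|u\|$. Thus $\sup_{f\in D}f(v)=\|v\|$ on a dense set, and hence on all of $E$. It follows that the closed convex hull of $D$ is the unit ball of $E^*$. The expectation defining $\mathcal R(G)$ is convex and continuous in $(f_1,\dots,f_n)$, so we may take its supremum over $D^n$.

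Let $f_i\in D$ be the gradient at a unit vector $u_i$. For $t>0$, use the random labels $y_i=t\sigma_iu_i$. The prediction $A_i(y_{-i})$ is independent of $\sigma_i$, and $\|z-tu_i\|+\|z+tu_i\|\ge2t$ for every $z\in\mathcal Y$. Hence every learner has $\mathbb EL(A,y)\ge t$. On the other hand, as $t\to\infty$,

$$\|h_i-y_i\|=\|tu_i-\sigma_ih_i\|=t-\sigma_if_i(h_i)+o(1),$$

uniformly over the finitely many $h$, $i$ and $\sigma$. Therefore

$$\xi^{\rm ag}(G)\ge\lim_{t\to\infty}\Big(t-\mathbb E\min_{h\in G}L(h,y)\Big)=\frac1n\,\mathbb E\max_{h\in G}\sum_i\sigma_if_i(h_i).$$

**Upper bound.** Now let $G=\mathcal H|_S$. Let $T=\{i:\sigma_i=-1\}$, a uniformly random subset of $[n]$. For any real numbers $w_i(T)$,

$$\sum_i\mathbb E[w_i(T)\mid i\notin T]=2\,\mathbb E\sum_{i\notin T}w_i(T)=2\,\mathbb E\sum_i\sigma_iw_i(T)+2\,\mathbb E\sum_{i\in T}w_i(T).\tag{2}$$

Fix $\eta>0$. Using only $T$ and the labels in $T$, choose $h^T\in G$ minimizing $\sum_{i\in T}\|h_i-y_i\|$ up to $\eta$. Predict

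$$A_i(y_{-i})=\mathbb E[h_i^T\mid i\notin T].$$

This is a finite average, and it does not use $y_i$.

Fix $y\in\mathcal Y^n$ and $h^*\in G$. By Hahn–Banach, choose $f_i$ of norm at most 1 with $f_i(A_i(y_{-i})-y_i)=\|A_i(y_{-i})-y_i\|$. These functionals depend on $y$ but not on $T$. Apply (2) to $w_i(T)=f_i(h_i^T-y_i)$.

The left side of (2) is $nL(A,y)$. Since $\mathbb E\,\sigma_if_i(y_i)=0$, the first term on the right is at most $2n\mathcal R(G)$. The second is at most

$$2\,\mathbb E\sum_{i\in T}\|h^T_i-y_i\|\le2\,\mathbb E\sum_{i\in T}\|h^*_i-y_i\|+2\eta=nL(h^*,y)+2\eta.$$

Thus $\xi^{\rm ag}(G)\le2\mathcal R(G)+2\eta/n$, and $\eta$ was arbitrary. ∎

The theorem applies even when uniform convergence of the losses fails. Consider the constant hypotheses $e_1,e_2,\dots$ in $c_0$. Here $\mathcal R_{\mathcal H}(n)\le1/\sqrt n$, because $\mathbb E\|\sum_i\sigma_if_i\|_2\le\sqrt n$ whenever $\|f_i\|_1\le1$. Yet for a finite set $B$, the loss of $e_k$ on the label $-\mathbf 1_B$ is 2 if $k\in B$ and 1 otherwise. So the loss class shatters arbitrarily large sets.

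The factor of 2 cannot be lowered, even asymptotically for learnable classes.

**Theorem 3.3.** *Let $\mathcal Y=c_0(\Gamma)$ with the supremum norm. The following hold in both the realizable and agnostic cases.*

1. *Some class has $\xi_{\mathcal H}(n)=1$ and $\varphi_{\mathcal H}(n)=1/2$ for every $n$.*
2. *For every $\Phi:\mathbb N\to\mathbb N$, some class has $\xi_{\mathcal H}(n)\to0$ and $\xi_{\mathcal H}(n)/\varphi_{\mathcal H}(n)\to2$, and satisfies $m_{\mathcal H}(\epsilon)>\Phi(m^{\rm fin}_{\mathcal H}(\epsilon))$ for all sufficiently small $\epsilon$.*

The proof is in Appendix A.1. The hypotheses output multiples of coordinate vectors. A finite projection uses finitely many coordinates, so its learner can hedge on all of them. Lemma 2.1 prevents such hedging for the whole class.

### 3.2 Labels in a Unit Ball

The lower bound in Theorem 3.2 used distant labels. We now show that they are indispensable.

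**Theorem 3.4.** *There are a Banach space with closed unit ball $\mathcal Y$ and a class $\mathcal H$ of constant functions into $\mathcal Y$ such that, under the norm loss,*

$$\xi^{\rm ag}_{\mathcal H}(n)=\frac12\qquad\text{and}\qquad\varphi^{\rm ag}_{\mathcal H}(n)\le\frac5{\sqrt n}\qquad\text{for every }n.$$

*Proof.* **The space.** Let $M$ consist of $\Gamma$ and one further point $s_F$ for each finite $F\subseteq\Gamma$. For distinct points, define

$$\rho(\gamma,\gamma')=1,\qquad \rho(s_F,s_{F'})=\tfrac12,\qquad \rho(s_F,\gamma)=\begin{cases}\frac12&\gamma\in F,\\ 1&\gamma\notin F.\end{cases}$$

All nonzero distances lie in $[\frac12,1]$, so $\rho$ is a metric. Call $f:M\to[-1,1]$ *admissible* if it is 1-Lipschitz. Equip $\ell_1(M)$ with the bounded-Lipschitz norm

$$\|y\|=\sup_{f\text{ admissible}}\langle f,y\rangle.$$

Every function into $[-\frac14,\frac14]$ is admissible. Hence $\frac14\|y\|_1\le\|y\|\le\|y\|_1$, and the space is complete. Also $\|e(p)\|=1$ and $\|e(p)-e(q)\|\le\rho(p,q)$.

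On any nonempty domain, let $\mathcal H$ consist of the constant functions $h_F=e(s_F)$.

**The whole class.** Any two hypotheses are within distance $1/2$. Predicting with a fixed hypothesis therefore gives error at most $1/2$.

For the converse, fix $\eta>0$ and use the admissible functions $f_\gamma=1-\rho(\cdot,\gamma)$. At each point of $M$, only finitely many of them are nonzero. Approximating $z\in\ell_1(M)$ by a finitely supported vector shows that

$$B(z)=\{\gamma\in\Gamma:\langle f_\gamma,z\rangle\ge\eta\}$$

is finite. Moreover,

$$\gamma\notin B(z)\quad\Longrightarrow\quad\|e(\gamma)-z\|\ge1-\langle f_\gamma,z\rangle>1-\eta.\tag{3}$$

Given a learner $A$, Lemma 2.1 yields labels $y_i=e(\gamma_i)$ with $\gamma_i\notin B(A_i(y_{-i}))$ for all $i$. Then $L(A,y)>1-\eta$. The hypothesis $h_F$ with $F=\{\gamma_1,\dots,\gamma_n\}$ has loss at most $1/2$. Thus $\xi^{\rm ag}_{\mathcal H}(n)=1/2$.

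**The finite projections.** Fix a finite family $\mathcal F$ of finite subsets of $\Gamma$, and let $U$ be its union. Enlarging a class cannot lower its error, so assume $U\in\mathcal F$. For $F\in\mathcal F$ and $y\in\mathcal Y$, put

$$\Delta_F(y)=\|h_F-y\|-\|h_U-y\|\in[-\tfrac12,\tfrac12].$$

On any one label, the hypotheses have a bounded total advantage over $h_U$.

> **Lemma 3.5.** *If $\|y\|\le1$, then $\sum_{F\in\mathcal F}\Delta_F(y)^-\le1$.*
>
> *Proof.* Fix $F\in\mathcal F$ and an admissible $f$. Obtain $f'$ from $f$ by replacing its value at $s_F$ with $\max(f(s_F),f(s_U))$. This raises the value by at most $1/2$. Since $\rho(s_U,p)\le\rho(s_F,p)$ for every $p\ne s_F$, the function $f'$ is admissible. Therefore
> $$\|h_F-y\|\ge\langle f',h_F-y\rangle\ge\langle f,h_U-y\rangle-\tfrac12y(s_F)^+.$$
> Taking the supremum over $f$ gives $\Delta_F(y)^-\le\frac12y(s_F)^+$. Finally, half the indicator of $\{p:y(p)>0\}$ is admissible, so $\frac12\sum_py(p)^+\le\|y\|\le1$. ∎

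We use bagging again, with $h_U$ as a default. Given $T\subseteq[n]$, let $F_T\in\mathcal F$ minimize $\sum_{i\in T}\Delta_F(y_i)$ if that minimum is at most $-1$, breaking ties in a fixed order. Otherwise let $F_T=U$. In both cases,

$$\sum_{i\in T}\Delta_{F_T}(y_i)\le\sum_{i\in T}\Delta_F(y_i)+1\qquad\text{for all }F\in\mathcal F.$$

Predict $A_i(y_{-i})=\mathbb E[h_{F_T}\mid i\notin T]$, which lies in $\mathcal Y$.

Fix the labels, and write $Z_F=\sum_i\sigma_i\Delta_F(y_i)$. Convexity of the norm and (2), applied to $w_i(T)=\Delta_{F_T}(y_i)$, give

$$n\big(L(A,y)-L(h_F,y)\big)\le2\,\mathbb EZ_{F_T}+2\qquad\text{for all }F\in\mathcal F.\tag{4}$$

Let $p_F=\sum_i\Delta_F(y_i)^+$, $q_F=\sum_i\Delta_F(y_i)^-$ and $v_F=\mathbb EZ_F^2$. Then $v_F\le(p_F+q_F)/2$, and Lemma 3.5 gives $\sum_Fq_F\le n$. We claim that

$$\mathbb E\big[Z_F^2\,\mathbf 1\{F_T=F\}\big]\le2q_F.\tag{5}$$

This is immediate if $F=U$ or if $F$ is never selected. Otherwise $q_F\ge1$, so $v_F>0$. Also, on the event $F_T=F$,

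$$Z_F=p_F-q_F-2\sum_{i\in T}\Delta_F(y_i)\ge p_F-q_F.$$

If $p_F\le3q_F$, then $v_F\le2q_F$ and (5) follows. If $p_F>3q_F$, selection forces $Z_F\ge(p_F+q_F)/2\ge v_F$. By symmetry and the fourth-moment bound, the left side of (5) is then at most

$$\mathbb E(Z_F^+)^4/v_F^2\le\tfrac32\le2q_F.$$

Summing (5) over $F$ gives $\mathbb EZ_{F_T}^2\le2n$. By (4), the error is at most $(2\sqrt{2n}+2)/n\le5/\sqrt n$. ∎

The ratio in this example is at least $\sqrt n/10$. No metric loss does worse, up to the constant.

**Theorem 3.6.** *For every metric loss and every class, $\xi^{\rm ag}_{\mathcal H}(n)\le4\sqrt n\,\varphi^{\rm ag}_{\mathcal H}(n)$.*

*Proof.* Let $D$ be the supremum of $d(h(x),h'(x))$ over $x\in\mathcal X$ and $h,h'\in\mathcal H$. Predicting with a fixed hypothesis gives $\xi^{\rm ag}_{\mathcal H}(n)\le D$.

Fix $x,h,h'$ and put $\delta=d(h(x),h'(x))$. Label $n$ copies of $x$ independently and uniformly by $h(x)$ or $h'(x)$. Every learner has expected loss at least $\delta/2$. The better of $h$ and $h'$ has expected loss $\frac\delta2-\frac\delta{2n}\mathbb E|\sum_i\sigma_i|$. Hölder's inequality and the fourth-moment bound give $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/3}$. Hence $\varphi^{\rm ag}_{\mathcal H}(n)\ge D/\sqrt{12n}$. ∎

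### 3.3 Exact Compactness

We return to labels in a whole normed space. For $K\subseteq\mathcal Y$, let $\operatorname{rad}K=\inf_{z\in\mathcal Y}\sup_{y\in K}\|z-y\|$. At $n=1$, the triangle inequality gives $\xi^{\rm re}(K)=\xi^{\rm ag}(K)=\operatorname{rad}K$.

**Definition 3.7.** A normed space has **finitely determined radii** if the radius of every nonempty bounded set is the supremum of the radii of its finite subsets.

**Theorem 3.8.** *Let $\mathcal Y$ be a normed space.*

1. *If $\mathcal Y$ has finitely determined radii, realizable learning over $\mathcal Y$ is exactly compact.*
2. *If it does not, then for every $n$ some class has $\varphi^{\rm ag}_{\mathcal H}(n)<\xi^{\rm re}_{\mathcal H}(n)$. Thus exact compactness fails at every sample size, in both cases.*
3. *If $\mathcal Y$ is the range of a norm-one projection on a dual Banach space, both realizable and agnostic learning over $\mathcal Y$ are exactly compact.*

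The proof is in Appendix A.2. Part 1 turns the error budgets of different hypotheses into a single radius problem. Part 2 pads a bad set with independent signs. Part 3 takes weak\* limits of learners.

Part 3 covers Hilbert spaces, $\ell_p$ and $L_p[0,1]$ for $1\le p\le\infty$. For $L_1$ it uses the classical norm-one projection from the bidual. Part 2 covers $c_0$, by the example in the introduction.

All norms on $\mathbb R^d$ are equivalent, and all give exact compactness. The next theorem identifies the Banach spaces whose equivalent norms behave in the same way.

**Theorem 3.9.** *Let $\mathcal Y$ be a Banach space. The following hold in both the realizable and agnostic cases.*

1. *If $\mathcal Y$ is reflexive, learning is exactly compact under every equivalent norm.*
2. *Otherwise, for every $\eta>0$, some equivalent norm and some class have $\xi_{\mathcal H}(1)>(2-\eta)\varphi_{\mathcal H}(1)$.*

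*Proof.* A reflexive space is a dual space under every equivalent norm, so Theorem 3.8 gives part 1.

Suppose $\mathcal Y$ is not reflexive. By James's (1964) criterion, there are vectors $s_1,s_2,\dots$ of norm at most 2 and functionals $f_1,f_2,\dots$ of norm at most 1 such that $f_j(s_k)=1$ for $j\le k$ and $f_j(s_k)=0$ for $j>k$. Let $f$ be a weak\* cluster point of $(f_j)$. Then $f(s_k)=0$ for all $k$. For $\lambda>0$, define the equivalent norm

$$\|y\|'=\max\Big\{\tfrac1{10}\|y\|,\ \sup_j|f_j(y)|,\ \lambda|f(y)|\Big\}.$$

Put $s_0=0$ and $K=\{s_k-s_{k-1}:k\ge1\}$. For $k\le N$, the vector $v=s_k-s_{k-1}-s_N/2$ has $\|v\|\le5$, $|f_j(v)|\le1/2$ and $f(v)=0$. So in the new norm, finite subsets of $K$ have radius at most $1/2$.

Now suppose $z$ is within new distance $r$ of every point of $K$. Then $f_j(z)\ge1-r$ for all $j$, so $f(z)\ge1-r$. Also $\lambda|f(z)|\le r$. Hence $r\ge\lambda/(\lambda+1)$. Take $\lambda$ large, and let $\mathcal H$ be the constant functions with values in $K$. ∎

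### 3.4 PAC Learning

The failure on unit balls persists for i.i.d. data. We consider finitely supported distributions, so no measurability questions arise. The *excess risk* of a predictor is its expected loss minus the infimum of the expected losses in the class.

**Corollary 3.10.** *Let $\mathcal H$ be the class of Theorem 3.4. Every finite projection has a learner whose expected excess risk from $m$ examples is at most $5/\sqrt{m+1}$. Yet for every learner for $\mathcal H$ and every $m$, some distribution forces excess risk at least $1/4$ with probability one.*

*Proof.* For the first claim, take the order-independent version of the transductive learner for $m+1$ points. By exchangeability, its expected loss on a fresh example equals its expected transductive loss. The expected best empirical loss is at most the best true risk.

For the second, use a single domain point. Set $N=10m$ and $\eta=1/10$. For $\gamma\in\Gamma^N$, let $B_i(\gamma_{-i})$ be the union of the sets $B(z)$ over the learner's predictions $z$ on $m$-samples from $\{e(\gamma_j):j\ne i\}$. This union is finite.

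Choose $\gamma$ by Lemma 2.1, and draw the label $e(\gamma_I)$ with $I$ uniform on $[N]$. Every training sample omits at least $9N/10$ indices. By (3), the loss at each of them exceeds $9/10$. The learner's risk is therefore at least $0.81$, while some hypothesis has risk at most $1/2$. ∎

## 4 Conclusion

For norm losses, the answer to the conjecture of Asilis et al. depends on which labels are allowed. Over whole normed spaces the worst agnostic gap is exactly 2. Over unit balls it has order $\sqrt n$, the largest order possible for any metric.

Two questions remain. Finitely determined radii characterize exact compactness in the realizable case and are necessary in the agnostic case, but we have not shown that they suffice there. Also, the lower bound of Theorem 3.2 is specific to transduction, and we do not know whether agnostic PAC learning over a whole normed space is compact up to a constant.

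## A Omitted Proofs

### A.1 Proof of Theorem 3.3

Let $\mathcal X=\mathbb N$, and fix a nonincreasing $a:\mathbb N\to(0,1]$. For each nonempty finite $F\subseteq\mathbb N$ and each map $\gamma:F\to\Gamma$, the class $\mathcal H$ contains

$$h(x)=\begin{cases}a(|F|)\,e_{\gamma(x)}&x\in F,\\0&x\notin F.\end{cases}$$

We claim that for all $n,k\ge1$,

$$\xi^{\rm re}_{\mathcal H}(n)\ge a(n),\qquad \varphi^{\rm ag}_{\mathcal H}(n)\le\frac{a(k)}2+3\sqrt{\frac{k-1}n}.\tag{6}$$

**First inequality.** Take $S=(1,\dots,n)$. Every labeling $y_i=a(n)e_{\gamma_i}$ is realizable. Given a learner and $\eta>0$, let $B_i(\gamma_{-i})$ be the set of coordinates at which $A_i(y_{-i})$ has absolute value at least $\eta$. This set is finite, since the prediction lies in $c_0(\Gamma)$. Lemma 2.1 gives a labeling on which every prediction has loss at least $a(n)-\eta$.

**Second inequality.** Fix $S=(x_1,\dots,x_n)$ and a finite $G\subseteq\mathcal H|_S$. Let $U\subseteq\Gamma$ be the finite set of coordinates used in $G$, and put $c=\frac{a(k)}2\mathbf 1_U$. If a member of $G$ comes from a hypothesis with $|F|\ge k$, all its entries are within $a(k)/2$ of $c$. Obtain $G'$ by replacing all such members with $(c,\dots,c)$. The triangle inequality and the upper bound in the proof of Theorem 3.2 give

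$$\xi^{\rm ag}(G)\le a(k)/2+2\mathcal R(G').$$

If $k=1$, then $G'$ is a singleton and $\mathcal R(G')=0$. Otherwise, take $f_1,\dots,f_n$ in the unit ball of $c_0(\Gamma)^*=\ell_1(\Gamma)$, and set

$$Z(x,\gamma)=\sum_{i:\,x_i=x}\sigma_if_i(e_\gamma).$$

Then $\mathbb E\|Z\|_2^2=\sum_i\|f_i\|_2^2\le n$. By Cauchy–Schwarz, a hypothesis with $|F|<k$ has $\sum_i\sigma_if_i(h(x_i))\le\sqrt{k-1}\,\|Z\|_2$. Also $\mathbb E|\sum_i\sigma_if_i(c)|\le\sqrt n/2$. Hence

$$2\mathcal R(G')\le\frac{2\sqrt{k-1}+1}{\sqrt n}\le3\sqrt{\frac{k-1}n},$$

which proves (6).

**Part 1.** Take $a\equiv1$ and $k=1$ in (6). Together with (1) and Theorem 3.2, this gives the stated equalities.

**Part 2.** Let $\Psi(k)=k^2+1+\sum_{j\le k}\Phi(j)$, a strictly increasing function. Set $N_1=1$ and $N_{j+1}=\Psi(N_j)$. Define $a(k)=1/j$ on the block $N_j\le k<N_{j+1}$.

The function $\Psi$ maps each block into the next, so $a(\Psi(k))/a(k)\to1$. Also $N_j\ge2^{j-1}$, so $a(n)\ge1/(1+\log_2n)$.

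Use (6) with $k=\lceil\sqrt n\rceil$. Then $k\le n\le\Psi(k)$, so $a(k)=(1+o(1))a(n)$. The square-root term is at most $3n^{-1/4}=o(a(n))$. With (1) and Theorem 3.2, we obtain in both cases

$$\xi_{\mathcal H}(n)=(1+o(1))\,a(n),\qquad\varphi_{\mathcal H}(n)=\big(\tfrac12+o(1)\big)\,a(n).$$

Finally, put $m=m^{\rm fin}_{\mathcal H}(\epsilon)$. Since $\varphi_{\mathcal H}$ is positive and tends to zero, $m$ is finite and tends to infinity as $\epsilon\to0$. By minimality of $m$,

$$\epsilon<\varphi_{\mathcal H}(m-1)=\big(\tfrac12+o(1)\big)a(m),$$

whereas $\xi_{\mathcal H}(\Psi(m))=(1+o(1))a(m)$. For small $\epsilon$ the latter exceeds $\epsilon$. Thus $m_{\mathcal H}(\epsilon)>\Psi(m)>\Phi(m)$. ∎

### A.2 Proof of Theorem 3.8

For parts 1 and 3, we may assume that $\varphi_{\mathcal H}(n)$ is finite. Fix $c>\varphi_{\mathcal H}(n)$ and $S\in\mathcal X^n$. For each nonempty finite $G\subseteq\mathcal H|_S$, choose a learner $A^G$ with error at most $c$ in the case under consideration. All limits are along a fixed ultrafilter on these sets $G$ that contains $\{G:h\in G\}$ for every $h\in\mathcal H|_S$.

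**Part 1.** Following the apportionment idea of Asilis et al., give each $h\in\mathcal H|_S$ the budgets

$$b_i(h)=\lim_G\|A_i^G(h_{-i})-h_i\|.$$

They are nonnegative and satisfy $\sum_ib_i(h)\le nc$.

Fix $i$ and a tuple $w$ that equals $h_{-i}$ for some $h\in\mathcal H|_S$. Let $K$ be the union, over all such $h$, of the closed balls with center $h_i$ and radius $nc-b_i(h)$. In a normed space, the greatest distance from a point $z$ to that ball is

$$\|z-h_i\|+nc-b_i(h).\tag{7}$$

For any finitely many such $h$, a suitable $z=A_i^G(w)$ makes all the quantities (7) arbitrarily close to $nc$. So finite subsets of $K$ have radius at most $nc$. In particular $K$ is bounded, and the assumption gives $\operatorname{rad}K\le nc$.

Given $\eta>0$, let $A_i(w)$ be a point within $nc+\eta$ of all of $K$. By (7), $\|A_i(w)-h_i\|\le b_i(h)+\eta$ whenever $h_{-i}=w$. Doing this for all $i$ and $w$ defines a learner with realizable error at most $c+\eta$.

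**Part 2.** Let $K$ be bounded with radius $r$, and suppose its finite subsets have radius at most $r_0<r$. Pick $u$ with $\|u\|=r$. On the domain $[n]$, let

$$\mathcal H=K\times\{-u,u\}^{n-1}.$$

On $S=(1,\dots,n)$, use the realizable labels $(y_1,\sigma_2u,\dots,\sigma_nu)$ with $y_1\in K$. Each position $i\ge2$ contributes expected loss at least $r$. Position 1 contributes at least $\|\mathbb EA_1-y_1\|$, and $\mathbb EA_1$ does not depend on $y_1$. Taking the supremum over $y_1$ gives $\xi^{\rm re}_{\mathcal H}(n)\ge r$.

Now fix $r_1\in(r_0,r)$, any sample $S$ of size $n$, and a finite $G\subseteq\mathcal H|_S$. At a domain point other than 1, predicting $0$ loses at most $r$ more than any hypothesis does.

Suppose $S$ contains the point 1. At that point, predict a vector within $r_1$ of the finitely many values that $G$ takes there. Predict $0$ elsewhere. The total excess loss is at most $r_1+(n-1)r$.

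Otherwise, two positions $i\ne j$ of $S$ hold the same point. For $k\in\{i,j\}$, convexity gives

$$\|su-y_k\|\le c_k-rt_ks\qquad\text{for }-1\le s\le1,$$

where $c_k$ and $t_k$ are chosen to give equality at $s=\pm1$. They depend only on $y_k$, and $|t_k|\le1$. Predict $t_ju/2$ at position $i$ and $t_iu/2$ at position $j$. The excess loss on this pair is at most

$$r\big(|t_i+t_j|-t_it_j\big)\le r,$$

because $(1-t_i)(1-t_j)$ and $(1+t_i)(1+t_j)$ are nonnegative. Predicting $0$ elsewhere gives total excess loss at most $(n-1)r$.

The two cases together give $\varphi^{\rm ag}_{\mathcal H}(n)\le r-(r-r_1)/n<r$.

**Part 3.** Let $P$ be a norm-one projection from a dual space $W^*$ onto $\mathcal Y$. Consider the agnostic case, and fix $h^0\in\mathcal H|_S$. Whenever $h^0\in G$,

$$\|A_i^G(y_{-i})-y_i\|\le n\big(c+L(h^0,y)\big).$$

By Banach–Alaoglu, the weak\* limit $A_i^*(y_{-i})=\lim_GA_i^G(y_{-i})$ exists in $W^*$. The dual norm is weak\* lower semicontinuous, so for all $y\in\mathcal Y^n$ and $h\in\mathcal H|_S$,

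$$L(A^*,y)\le\lim_GL(A^G,y)\le L(h,y)+c.$$

The map $P$ fixes every label and does not increase distances. The learner $(PA_i^*)_i$ therefore has agnostic error at most $c$, which proves exact compactness in the agnostic case.

By part 2, $\mathcal Y$ must then have finitely determined radii. Part 1 gives the realizable case. ∎
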